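# On the Query–Key Dimension of Transformers for Contextual Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer block ending in a softmax or Sinkhorn normalization can approximate every continuous rule that assigns a probabilistic relation to a pair of texts (Fraiman, 2026). That theorem gives no rate. We determine the optimal rate in terms of the dimension $r$ of the final queries and keys, for both normalizations and uniformly in the length of the texts. Suppose the embedding spaces have dimensions $s\le t$ and the rule has modulus of continuity $\omega$ in $W_1$. For every $p>1$, the optimal worst-case error in $W_p$ is $\omega((\log r)^{-1/s})^{1/p}$ up to constants. For $p=1$ the bounds match up to a power of $\log\log r$. The same construction is optimal in the number of parameters and needs one attention layer per encoder. When the two texts coincide, the optimal error is instead of order $r^{-1/s}$, for every $p\ge1$ and every modulus.

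## 1 Introduction

Attention relates two tokens through the inner product of a query and a key. However deep the networks that compute these vectors, the whole relation must pass through that inner product. Its dimension therefore limits what attention can express.

Fraiman (2026) models a text as a probability measure, and a relation between two texts as a coupling or a Markov kernel. A *contextual system* assigns such a relation continuously to each pair of texts. The main theorems of that paper say that two encoders, an inner product and a normalization approximate every contextual system uniformly. The proofs use approximate selection and the Stone–Weierstrass theorem, and they bound neither the query–key dimension nor the size of the encoders. The paper names rates and complexity bounds as its main open direction.

We give these rates, with matching lower bounds. They reveal a difference between cross-attention and self-attention that universality does not detect. For Lipschitz systems on $[0,1]^d$, accuracy $\varepsilon$ in $W_2$ requires dimension $\exp(\Theta(\varepsilon^{-2d}))$ for two separately encoded texts, but only $\Theta(\varepsilon^{-d})$ for one text. Our upper bounds apply to all continuous systems on all compact embedding spaces, so they contain both universality theorems.

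Section 3 poses the problem and Section 4 fixes the framework. Section 5 states the theorems and Section 6 outlines the arguments. The appendices contain the full proofs.

## 2 Related Work

**Universality and rates.** The closest work is Fraiman (2026), whose architecture and target classes we adopt. We know of no earlier rate for them. Furuya et al. (2024) prove universality for vector-valued in-context maps. For causal vector-valued maps, Furuya et al. (2026) obtain an error that is a power of $\log\log N/\log N$ with $N$ parameters, and leave matching lower bounds open. Kawata and Suzuki (2026) study statistical rates for Transformers on measures. Logarithmic parameter rates are also familiar in operator learning (Lanthaler and Stuart, 2023). Our main concern is the query–key dimension, which limits accuracy even when the encoders are arbitrary functions.

**Low-rank attention.** Bhojanapalli et al. (2020) identify the rank obstruction to representing a given attention matrix exactly. Sanford et al. (2023) and Amsel et al. (2024) prove dimension lower bounds for specific tasks, and Raikova (2026) describes mixtures of scalar heads on a fixed input. Weller et al. (2025) use sign rank to bound the dimension of retrieval embeddings. We also use sign rank, and we show that the resulting bounds are attained for contextual systems.

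**Optimal transport in attention.** Sinkhorn attention is studied by Sander et al. (2022), and the transport interpretation of softmax by Litman (2025). We use block approximation of couplings (Carlier et al., 2017; Fraiman, 2026) and a variant of the dyadic transport bound of Dereich et al. (2013). Taking the affinity to be the logarithm of a regularized density follows Fraiman (2026).

## 3 Problem Statement

A Contextual Transformer Block encodes the first text into queries in $\mathbb R^r$ and the second into keys in $\mathbb R^r$. It then normalizes the matrix of inner products. Neither encoder sees the other text, unless the two texts coincide. We ask:

*How large must $r$ be, and how many parameters are needed, to approximate every contextual system of a given regularity to a given accuracy?*

## 4 Measure-Theoretic Framework

Let $X\subset[0,1]^d$ and $Y\subset[0,1]^{d'}$ be compact. Any compact sets have this form after a translation and a dilation. A text is identified with the empirical measure of its tokens. Products carry the metric $|x-x'|+|y-y'|$. We write $z=(\mu,\nu)$ for a point of $Z=\mathcal P(X)\times\mathcal P(Y)$, and put
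$$\rho(z,z')=W_1(\mu,\mu')+W_1(\nu,\nu').$$
We write $\mu(f)=\int f\,d\mu$. The total variation norm $\|\cdot\|$ is normalized to be the $\ell^1$ norm on discrete measures. On a bounded space $W_p^p\le CW_1\le C'\|\cdot\|$, and $W_p^p$ is convex.

### 4.1 Transformer Encoders

An attention layer is the map
$$(\mu,x)\mapsto x+\sum_h W^h\,\frac{\int e^{\langle W_Q^hx,W_K^hx'\rangle}\,W_V^hx'\,d\mu(x')}{\int e^{\langle W_Q^hx,W_K^hx'\rangle}\,d\mu(x')}.$$
An *encoder* is a finite composition of attention layers and tokenwise ReLU MLPs. Each layer receives the pushforward of $\mu$ under the preceding layers. A head with $W_Q=W_K=0$ computes an average. We call an encoder *simple* if it consists of an MLP, one averaging head, and another MLP.

### 4.2 Contextual Relations

We treat two cases together.

- In the *coupling case*, $\mathcal C(z)$ is the set of couplings of $\mu$ and $\nu$.
- In the *conditional case*, $\mathcal C(z)$ is the set of probability measures on $X\times\operatorname{supp}\nu$ with first marginal $\mu$. A kernel is thus identified with its joint law.

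A *contextual system* is a continuous map $F:Z\to\mathcal P(X\times Y)$ with $F(z)\in\mathcal C(z)$ for all $z$.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Let $\mathcal F_\omega$ be the class of systems satisfying
$$W_1(F(z),F(z'))\le\rho(z,z')+\omega(\rho(z,z')).$$
The term $\rho$ accounts for the motion of the marginals. By compactness, every system belongs to some $\mathcal F_\omega$. By concavity, for $F\in\mathcal F_\omega$, $h\le1$ and $\lambda\ge1$,
$$h\le C\omega(h),\qquad \rho(z,z')\le\lambda h\ \Longrightarrow\ W_1(F(z),F(z'))\le C\lambda\,\omega(h).\tag{1}$$

### 4.3 Normalization Layer

For $\alpha\in C(X\times Y)$, let $S_\alpha(z)$ be the unique maximizer over $\mathcal C(z)$ of
$$\pi\mapsto\int\alpha\,d\pi-\operatorname{KL}(\pi\,\|\,\mu\otimes\nu).\tag{2}$$
This is the Sinkhorn plan in the coupling case and the joint law of softmax attention in the conditional case. We use two standard facts (Nutz, 2021; Ghosal et al., 2022; for softmax, Fraiman, 2026). First,
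$$S_\alpha(z)=u(x)\,e^{\alpha(x,y)}\,v(y)\cdot\mu\otimes\nu,\tag{3}$$
where $\log u$ and $\log v$ are bounded, and $v=1$ in the conditional case. Second, $z\mapsto S_\alpha(z)$ is weakly continuous for each fixed $\alpha$.

### 4.4 Contextual Transformer Block

Two encoders $Q,K$ with values in $\mathbb R^r$ define the block
$$\mathcal T(z)=S_{\alpha_z}(z),\qquad \alpha_z(x,y)=\langle Q(\mu,x),K(\nu,y)\rangle .$$
Its *dimension* is $r$. Its *size* is the total number of entries of its weight matrices and biases. The optimal error is
$$E_p(r,N)=\sup_{F\in\mathcal F_\omega}\ \inf_{\mathcal T}\ \sup_{z\in Z}W_p(\mathcal T(z),F(z)),$$
where $\mathcal T$ ranges over blocks of dimension at most $r$ and size at most $N$. When $X=Y$, we define $E_p^{\rm self}(r)$ in the same way, with $z$ restricted to pairs $(\mu,\mu)$ and no bound on the size.

## 5 Main Theorems

We assume that, for $0<h\le1$, the numbers of balls of radius $h$ needed to cover $X$ and $Y$ satisfy
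$$\mathcal N(X,h)\asymp h^{-s},\qquad\mathcal N(Y,h)\asymp h^{-t},\qquad s,t>0.\tag{4}$$
Put $s_-=\min(s,t)$ and $s_+=\max(s,t)$. The upper bounds below use only the upper estimates in (4). They therefore hold for all compact sets with $s=d$ and $t=d'$.

Constants $c,C$, and those implicit in $\asymp$, depend only on $X,Y,p,\omega$. Every statement holds in both the coupling and the conditional case.

**Theorem 5.1 (Optimal Rate for Two Texts).** *Let $1<p<\infty$. For all sufficiently large $r$ and $N$, including $N=\infty$,*
$$E_p(r,N)\ \asymp\ \omega\Big((\log r)^{-1/s_-}+(\log N)^{-1/s_+}\Big)^{1/p}.$$
*For $p=1$ the lower bound is unchanged, and the upper bound holds with $\log r/\log\log r$ and $\log N/\log\log N$ in place of $\log r$ and $\log N$. Simple encoders attain the upper bounds.*

**Theorem 5.2 (Optimal Rate for One Text).** *Let $X=Y$ and $1\le p<\infty$. For all $r\ge1$,*
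$$E_p^{\rm self}(r)\asymp r^{-1/s}.$$
*Simple encoders attain the upper bound, with a constant that depends only on $X$.*

For two texts, the smaller embedding space governs the dimension and the larger governs the size. For one text, the dimension can be chosen without knowing anything about the system. The lower bounds in $r$ use only finite texts and hold for arbitrary functions $Q,K$. They also hold for any normalization of the form (3), such as finitely many Sinkhorn iterations.

Solving for $r$ gives the following.

**Corollary 5.3 (Dimension for Hölder Systems).** *Let $X=Y=[0,1]^d$ and $\omega(h)=h^\beta$ with $0<\beta\le1$. As $\varepsilon\to0$, the least dimension that guarantees $W_p$-error $\varepsilon$ on $\mathcal F_\omega$ is:*

- *$\Theta(\varepsilon^{-d})$ for one text and $p\ge1$;*
- *$\exp\Theta(\varepsilon^{-pd/\beta})$ for two texts and $p>1$;*
- *between $\exp(c\,\varepsilon^{-d/\beta})$ and $\exp(C\varepsilon^{-d/\beta}\log\frac1\varepsilon)$ for two texts and $p=1$.*

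## 6 Proof Sketch and Results Overview

*First*, we prove the upper bound for two texts (Appendix B). At resolution $h$, the first text is described by about $h^{-s}$ local masses. The affinity is sensitive to changes of size $h^C$ in these masses, so tabulating it takes $\exp(Ch^{-s}\log\frac1h)$ cells. This gives the bound for $p=1$.

*Second*, we remove the logarithm for $p>1$. In $W_p$, fine features of the output need to be known less accurately than coarse ones, so they can be computed from a coarser description of the input. We represent the few coarse features by *lattice envelopes*, whose level sets are unions of lattice boxes. Locating the value of such a function to high precision requires shifting the lattice, but not refining it. The total number of boxes for the first text is then $\exp(Ch^{-s})$.

*Third*, for one text (Appendix C), the query knows the entire input, so the key only has to report the position of its token. We choose the query by regularized moment matching.

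*Finally*, the lower bounds (Appendix D) use the fact that the normalization cancels in a $2\times2$ cross-ratio of attention weights. We encode arbitrary sign matrices in these cross-ratios. For one text, the rows and columns are indexed by pairs of tokens. For two texts, they are indexed by entire texts, of which there are exponentially many.

## 7 Conclusion and Future Work

Softmax and Sinkhorn blocks approximate their respective classes at the same optimal rates. The required query–key dimension is polynomial in the inverse accuracy for one text and exponential for two separately encoded texts. The separation of the encoders is the cause: by Proposition C.1, dimension $O(\varepsilon^{-t})$ suffices once the query may depend on both texts.

We have not closed the $\log\log$ gap in Theorem 5.1 at $p=1$. We also have not determined the smallest encoders that attain Theorem 5.2. Causal masking and learning from data are not treated.

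## Appendix A: Auxiliary Results

For each node $a$ of the grid of mesh $2^{-k}$ in a unit cube, define
$$\chi_{k,a}(x)=\prod_i(1-2^k|x_i-a_i|)_+,\qquad R_k\sigma=\sum_a\sigma(\chi_{k,a})\,\delta_a .$$
The hat functions $\chi_{k,a}$ form a partition of unity. Each equals its multilinear interpolant on the next finer grid, so $R_kR_{k+1}=R_k$.

We extend $W_p$ to nonnegative measures of equal mass. The map $R_k$ moves mass by at most $C2^{-k}$, and every sum $\sum_a\pm\chi_{k,a}$ is $C2^k$-Lipschitz. Hence
$$W_p(\pi,R_k\pi)\le C2^{-k}\|\pi\|^{1/p},\qquad\|R_k(\pi-\pi')\|\le C2^kW_1(\pi,\pi'),\tag{5}$$
with $C$ depending only on the ambient dimension.

Let $I_k$ and $I_k'$ be the sets of nodes whose hats do not vanish identically on $X$ and on $Y$, respectively. By (4), $|I_k|\le C2^{ks}$ and $|I_k'|\le C2^{kt}$.

**Lemma A.1 (Multiscale Bound).** *For probability measures $\pi,\pi'$ on a unit cube and every $j\ge0$,*
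$$W_p(\pi,\pi')\le C2^{-j}+C\sum_{k=0}^j2^{-k}\|R_k(\pi-\pi')\|^{1/p}.$$

*Proof.* Put $\sigma_k=R_k(\pi-\pi')$ and $e_k=W_p(\sigma_k^+,\sigma_k^-)$. Any two nonnegative measures with difference $\sigma_k$ are within distance $e_k$, because their common mass can stay in place. This applies to $R_k\sigma_{k+1}^+$ and $R_k\sigma_{k+1}^-$. By (5) and the triangle inequality,
$$e_{k+1}\le e_k+C2^{-k}\|\sigma_{k+1}\|^{1/p}.$$
In the same way, $W_p(\pi,\pi')\le e_j+C2^{-j}$. Finally, $e_0\le C\|\sigma_0\|^{1/p}$. ∎

The next lemma is a standard device from Lipschitz extension theory; compare Johnson et al. (1986).

**Lemma A.2 (Partition of Unity).** *Let $\Delta$ be a pseudometric on $Z$ and $(Z_a)$ a finite cover of $Z$. Suppose each $z$ satisfies $\Delta(z,Z_a)<1$ for at most $M$ indices $a$. Then there are functions $\lambda_a\ge0$ with sum $1$, such that $\lambda_a(z)=0$ unless $\Delta(z,Z_a)<1$, and*
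$$\sum_a|\lambda_a(z)-\lambda_a(z')|\le8\log(M+1)\,\Delta(z,z').$$

*Proof.* Put $\ell=\log(M+1)$ and $w_a=\exp\big(\ell\,(1-\Delta(\cdot,Z_a))_+\big)-1$. Then $W=\sum_aw_a\ge M$. By the mean value theorem,
$$|w_a(z)-w_a(z')|\le\ell\,\Delta(z,z')\,(1+w_a(z)+w_a(z')).$$
The left side is nonzero for at most $2M$ indices, so its sum is at most $4\ell\,\Delta(z,z')\max(W(z),W(z'))$. Passing to $\lambda_a=w_a/W$ multiplies this bound by at most $2/\max(W(z),W(z'))$. ∎

When a level $j$ is fixed, we write $\phi_i$ ($i\in I_j$) and $\psi_l$ ($l\in I_j'$) for its hats, and set
$$m_i=\mu(\phi_i),\quad n_l=\nu(\psi_l),\quad\mu_i=\phi_i\mu/m_i,\quad\nu_l=\psi_l\nu/n_l .$$
Terms with $m_i=0$ or $n_l=0$ will always have coefficient zero and are omitted. We identify matrices indexed by $I_j\times I_j'$ with measures on these nodes.

**Lemma A.3 (Block Approximation).** *Let $F\in\mathcal F_\omega$, $j\ge0$, $0<h\le\frac12$ and $B=|I_j'|/h$. For every $z$ there is a nonnegative matrix $P$ with row sums $m_i$ and column sums at most $Bn_l$, such that*
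$$W_p(P,F(z))\le C\big(2^{-j}+\omega(h)^{1/p}\big).$$
*In the coupling case the column sums equal $n_l$.*

*Proof.* In the coupling case, take $P=R_jF(z)$.

In the conditional case, call $l$ *heavy* if $n_l\ge1/B$. The other indices carry total mass at most $h$. Let $\nu'$ be the normalization of $\sum_{l\text{ heavy}}\psi_l\nu$. Then $\|\nu-\nu'\|\le2h$, so (1) gives $W_p(F(\mu,\nu'),F(z))\le C\omega(h)^{1/p}$.

Every point of $\operatorname{supp}\nu'$ lies within $C2^{-j}$ of a heavy node. Draw $(x,y)$ from $F(\mu,\nu')$, move $x$ to $i$ with probability $\phi_i(x)$, and move $y$ to a nearest heavy node. Let $P$ be the resulting law. Its row sums are $m_i$. A heavy column has sum at most $1\le Bn_l$, and the other columns vanish. ∎

**Lemma A.4 (Nearly Normalized Densities).** *Let $0<\xi\le\frac12$, and let $f\ge\xi$ be continuous. Suppose that $\pi=f\cdot\mu\otimes\nu$ has mass at least $1-\xi$ and that $\int f(x,\cdot)\,d\nu\le1$ for all $x$. In the coupling case, suppose also that $\int f(\cdot,y)\,d\mu\le1$ for all $y$. If $\|\alpha-\log f\|_\infty\le\xi$, then $\|S_\alpha(z)-\pi\|\le C\xi^{1/3}$.*

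*Proof.* Put $\delta=1-\|\pi\|\in[0,\xi]$ and $a(x)=1-\int f(x,\cdot)\,d\nu$. Put $b(y)=1-\int f(\cdot,y)\,d\mu$ in the coupling case, and $b\equiv\delta$ otherwise. Let $g=ab/\delta$, with $g=0$ if $\delta=0$. Then $\pi^\circ=(f+g)\cdot\mu\otimes\nu$ belongs to $\mathcal C(z)$.

Define $H(\sigma)=\operatorname{KL}(\sigma\|\mu\otimes\nu)-\int\log f\,d\sigma$. If $\delta=0$, then $H(\pi^\circ)=0$. Otherwise $g\le1/\delta$ and $g$ has integral $\delta$, so
$$H(\pi^\circ)=\int(f+g)\log\Big(1+\frac gf\Big)d(\mu\otimes\nu)\le\delta+\delta\log\Big(1+\frac1{\delta\xi}\Big)\le\xi+\xi\log(1+\xi^{-2}).$$
Optimality in (2) gives $H(S_\alpha(z))\le H(\pi^\circ)+2\xi\le C\xi^{2/3}$. Moreover,
$$\operatorname{KL}\big(S_\alpha(z)\,\|\,\pi/(1-\delta)\big)=H(S_\alpha(z))+\log(1-\delta)\le H(S_\alpha(z)).$$
Pinsker's inequality completes the proof. ∎

## Appendix B: Upper Bound for Two Texts

For $j\ge0$, define the vector of scaled masses
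$$U_j(\mu)=\big(2^{ks}\,4^{j-k}\,\mu(\chi_{k,a})\big)_{0\le k\le j,\ a\in I_k}.$$
Define $U_j'(\nu)$ likewise with $t$ and $I_k'$, and put $\mathbf U_j(z)=(U_j(\mu),U_j'(\nu))$. A *lattice cube* is an integer translate of $[0,1)^n$.

**Lemma B.1 (Coordinates for Texts).** *We have*
$$\rho(z,z')\le C2^{-j}\big(1+\|\mathbf U_j(z)-\mathbf U_j(z')\|_\infty\big).$$
*The map $U_j$ has at most $C2^{js}$ coordinates, and its range meets at most $\exp(C2^{js})$ lattice cubes. The same holds for $U_j'$ with $t$.*

*Proof.* The inequality follows from Lemma A.1 with $p=1$, because $\sum_{k\le j}2^{-k}|I_k|2^{-ks}4^{k-j}\le C2^{-j}$.

At level $k$ there are at most $n=\lceil C2^{ks}\rceil$ coordinates. They are nonnegative and their sum is at most $n4^{j-k}$. Their integer parts therefore take at most $\binom{n+n4^{j-k}}{n}\le(2e\,4^{j-k})^n$ joint values. It remains to note that $\sum_{k\le j}2^{ks}(1+j-k)\le C2^{js}$. ∎

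A *lattice envelope* on $\mathbb R^n$ is a function
$$g(v)=\min_{a\in\mathcal A}\big(k_a+\|v-a\|_\infty\big),\qquad\mathcal A\subset\mathbb Z^n\text{ finite},\quad k_a\in\mathbb Z.$$
This is McShane's extension formula with integer data. Such a function is $1$-Lipschitz in the sup norm, and for every real $\tau$,
$$\{g<\tau\}\text{ is a union of open cubes with faces on hyperplanes }v_i\in\mathbb Z\pm\tau.\tag{6}$$

**Lemma B.2 (Approximation by Lattice Envelopes).** *Let $U:Z\to\mathbb R^n$ and $G:Z\to\mathbb R^L$ be bounded, with*
$$\|G(z)-G(z')\|_1\le1+\|U(z)-U(z')\|_\infty .$$
*Put $T=100L^2$. There are lattice envelopes $g=(g_1,\dots,g_L)$ such that $\|L^{-1}g(TU(z))-G(z)\|_1\le5$ for all $z$.*

The point is that $T$ does not depend on $n$.

*Proof.* Put $\Delta(z,z')=\|U(z)-U(z')\|_\infty$. Choose a maximal $1$-separated set $\{y_a\}\subset G(Z)$ in $\ell^1$, and let $Z_a=\{\|G-y_a\|_1\le1\}$. If $\Delta(z,Z_a)<1$, then $\|G(z)-y_a\|_1\le3$. By a volume comparison, this happens for at most $7^L$ indices.

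Take $\lambda_a$ from Lemma A.2 and put $\tilde G=\sum_a\lambda_ay_a$. Then $\|\tilde G-G\|_1\le3$, and
$$\tilde G(z)-\tilde G(z')=\sum_a(\lambda_a(z)-\lambda_a(z'))\,(y_a-G(z)).$$
If $\Delta=\Delta(z,z')\le1$, each contributing vector $y_a-G(z)$ has norm at most $5$. The difference then has norm at most $40\log(7^L+1)\Delta\le100L\Delta$. If $\Delta>1$, its norm is at most $7+\Delta\le8\Delta$. In both cases, each coordinate $i$ satisfies
$$|L\tilde G_i(z)-L\tilde G_i(z')|\le\|TU(z)-TU(z')\|_\infty .$$

Let $\mathcal A=\{\lfloor TU(z)\rfloor:z\in Z\}$. For each $a\in\mathcal A$, choose $z_a$ with $\lfloor TU(z_a)\rfloor=a$, and define
$$g_i(v)=\min_{a\in\mathcal A}\big(\lfloor L\tilde G_i(z_a)\rfloor+\|v-a\|_\infty\big).$$
At $v=TU(z)$, every term is at least $L\tilde G_i(z)-2$, and the term $a=\lfloor v\rfloor$ is at most $L\tilde G_i(z)+2$. Hence $\|L^{-1}g(TU(z))-\tilde G(z)\|_1\le2$. ∎

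**Proposition B.3.** *Let $F\in\mathcal F_\omega$ and let $J\ge1$ be an integer. If $p>1$, there is a block with simple encoders, of dimension $r$ and size $N$, such that*
$$\sup_zW_p(\mathcal T(z),F(z))\le C\omega(2^{-J})^{1/p},\qquad\log r\le C2^{Js_-},\qquad\log N\le C2^{Js_+}.$$
*If $p=1$, the same holds with an extra factor $J$ in the last two bounds.*

The upper bounds of Theorem 5.1 follow by taking the largest $J$ that the two budgets allow and using concavity of $\omega$.

*Proof.* Put $h=2^{-J}$ and $\varepsilon=\omega(h)$. We call a quantity *polynomial* if it is at most $2^{CJ}$. For $p>1$, let
$$\gamma=\frac{p-1}{2p},\qquad k_*=\Big\lceil\frac{Js_-}{2(d+d')}\Big\rceil\le J .$$
For $p=1$, let $\gamma=k_*=0$. Put $j_k=J-\lfloor\gamma k\rfloor$ and $j=j_{k_*}$. Since $1-\gamma\ge1/p$,
$$2^{-j}\le h^{1/p}\le C\varepsilon^{1/p}.\tag{7}$$
We use the hats $\phi_i,\psi_l$ of level $j$, and set
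$$B=\frac{|I_j'|}{h},\qquad\xi=h^3,\qquad\eta=\frac{\xi}{2(|I_j|+B|I_j'|)} .$$
Both $1/\xi$ and $1/\eta$ are polynomial.

**Step 1: A summary of the input.** For $0\le k<k_*$, regard $R_kF(z)$ as a vector with $L_k\le C2^{k(d+d')}$ entries. By (1), (5) and Lemma B.1,
$$\|R_kF(z)-R_kF(z')\|\le b_k\big(1+\|\mathbf U_{j_k}(z)-\mathbf U_{j_k}(z')\|_\infty\big),\qquad b_k=C2^{(1+\gamma)k}\varepsilon .$$
Apply Lemma B.2 to $G=R_kF/b_k$. It gives $T_k=100L_k^2$ and a vector $g^k$ of $L_k$ lattice envelopes. Define
$$w(z)=\Big((m_i)_i,\ (n_l)_l,\ \big(g^k(T_k\mathbf U_{j_k}(z))\big)_{k<k_*}\Big)\in\mathbb R^D ,$$
where $D$ is polynomial. We claim that
$$\|w(z)-w(z')\|_\infty\le\eta\ \Longrightarrow\ W_p(F(z),F(z'))\le C\varepsilon^{1/p}.\tag{8}$$

Under this hypothesis, $\|R_j(\mu-\mu')\|+\|R_j(\nu-\nu')\|\le\xi$, so $\rho(z,z')\le C2^{-j}$ by (5). By (1), $W_1(F(z),F(z'))\le C2^{\gamma k_*}\varepsilon$. This proves (8) for $p=1$. For $p>1$, we have
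$$\|R_k(F(z)-F(z'))\|\le C2^{(1+\gamma)k}\varepsilon\qquad\text{for all }k\ge0.$$
Indeed, for $k\ge k_*$ this follows from (5), and for $k<k_*$ Lemma B.2 bounds the left side by $11b_k$. Since $1+\gamma<p$, the series in Lemma A.1 converges and gives (8).

**Step 2: An affinity that is Lipschitz in the summary.** Choose a maximal family $(z_a)$ whose summaries are $\eta/2$-separated in the sup norm. Apply Lemma A.2 with
$$Z_a=\{\|w-w(z_a)\|_\infty\le\eta/2\},\qquad\Delta(z,z')=\tfrac2\eta\|w(z)-w(z')\|_\infty .$$
If $\Delta(z,Z_a)<1$, then $\|w(z)-w(z_a)\|_\infty\le\eta$. A volume comparison therefore allows $M=5^D$.

Let $P^a$ be the matrix of Lemma A.3 at $z_a$, and let $m_i^a,n_l^a$ be the masses of $z_a$. Define
$$f_a(x,y)=\sum_{i,l}\frac{P^a_{il}\,\phi_i(x)\psi_l(y)}{(m_i^a+\eta)(n_l^a+\eta)},\qquad f_z=\xi+(1-\xi)\sum_a\lambda_a(z)f_a .$$

Fix $z$ and an index $a$ with $\lambda_a(z)>0$. Then $|m_i-m_i^a|\le\eta$ and $|n_l-n_l^a|\le\eta$. Hence $\int f_a\,d\nu\le1$, and in the coupling case $\int f_a\,d\mu\le1$. Moreover,
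$$f_a\cdot\mu\otimes\nu=\sum_{i,l}P^a_{il}\,c_{il}\,\mu_i\otimes\nu_l,\qquad c_{il}=\frac{m_i}{m_i^a+\eta}\cdot\frac{n_l}{n_l^a+\eta}\in[0,1].$$
The missing mass is
$$\sum_{i,l}P_{il}^a(1-c_{il})\le\sum_{i,l}P^a_{il}\Big(\frac{2\eta}{m_i^a+\eta}+\frac{2\eta}{n_l^a+\eta}\Big)\le2\eta\,(|I_j|+B|I_j'|)=\xi .$$
So $f_z$ satisfies the hypotheses of Lemma A.4.

Add the mass $P^a_{il}(1-c_{il})$ to $f_a\cdot\mu\otimes\nu$ at each node $(i,l)$. This gives a probability measure $\pi_a$ with $W_p(\pi_a,P^a)\le C2^{-j}$. By (7), (8) and Lemma A.3, $W_p(\pi_a,F(z))\le C\varepsilon^{1/p}$. By convexity the same bound holds for $\sum_a\lambda_a(z)\pi_a$, which is within $3\xi$ of $f_z\cdot\mu\otimes\nu$ in total variation. Since $\xi^{1/3}=h\le C\varepsilon$, Lemma A.4 yields
$$\|\alpha-\log f_z\|_\infty\le\xi\ \Longrightarrow\ W_p(S_\alpha(z),F(z))\le C\varepsilon^{1/p}.\tag{9}$$

Each $f_a$ is bounded by $\eta^{-2}$ and is $C2^j\eta^{-2}$-Lipschitz, and $f_z\ge\xi$. Together with Lemma A.2, this shows that
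$$\log f_z(x,y)=A(x,y,w(z)),$$
where $A$ is $\Lambda$-Lipschitz in the sup norm for a polynomial $\Lambda\ge1$. Extend $A$ to the whole Euclidean space with the same constant.

**Step 3: Separation of the two texts.** Put
$$v(\mu,x)=\big(x,(m_i)_i,(T_kU_{j_k}(\mu))_{k<k_*}\big),\qquad v'(\nu,y)=\big(y,(n_l)_l,(T_kU'_{j_k}(\nu))_{k<k_*}\big).$$
Composing $A$ with the envelopes gives a globally $\Lambda$-Lipschitz function $\Phi$ with
$$\log f_z(x,y)=\Phi\big(v(\mu,x),v'(\nu,y)\big).$$
Let $V$ be the union of the lattice cubes that contain a point within sup distance $1$ of the range of $v$. Define $V'$ likewise. By Lemma B.1 and $\log T_k\le C(1+k)$, the logarithm of the number of cubes in $V$ is at most
$$C2^{js}+C\sum_{k<k_*}(1+k)2^{j_ks}.$$

Let $q=\lceil8\Lambda/\xi\rceil$. For an array $\tau=(\tau_{k,i})_{k<k_*,\,i\le L_k}$ with entries in $q^{-1}\mathbb Z$, let
$$\Omega_\tau=\{(v,v'):\ \tau_{k,i}\le g_i^k<\tau_{k,i}+1/q\ \text{ for all }k,i\}.$$
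These sets partition the space. To each $\tau$ we attach a grid. Every axis that is an argument of $g^k$ is cut at the points
$$\mathbb Z+\{0,\ \pm\tau_{k,i},\ \pm(\tau_{k,i}+1/q):\ i\le L_k\}.$$
The axes of $x,y,m_i,n_l$ are cut at $q^{-1}\mathbb Z$. By (6), every open box of this grid lies inside $\Omega_\tau$ or is disjoint from it. Keep the boxes inside $\Omega_\tau\cap(V\times V')$.

As $\tau$ varies, the kept boxes are disjoint and cover $V\times V'$ up to a null set. On each of them every argument of $A$ varies by at most $1/q$, so $\Phi$ varies by at most $\Lambda/q$.

Each kept box is a product $\beta\times\beta'$ with $\beta\subset V$ and $\beta'\subset V'$. Let $M_X$ and $M_Y$ be the numbers of distinct factors $\beta$ and $\beta'$. The grid depends only on $\tau$ modulo $1$, so there are at most $q^{\sum_kL_k}$ grids. Each grid cuts a unit interval on an axis of $g^k$ into at most $4L_k+1$ pieces. Therefore
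$$\log M_X\le\sum_{k<k_*}L_k\log q\;+\;C2^{js}\log q\;+\;C\sum_{k<k_*}(1+k)2^{j_ks}.$$
For $p>1$, the three terms are at most
$$CJ2^{Js_-/2},\qquad CJ2^{(J-\gamma k_*)s},\qquad C2^{Js}\sum_{k\ge0}(1+k)2^{-\gamma ks}.$$
Since $k_*\ge cJ$, we obtain $\log M_X\le C2^{Js}$. For $p=1$ only the middle term occurs, and $\log M_X\le CJ2^{Js}$. The same bounds hold for $M_Y$ with $t$.

For a kept box $\beta\times\beta'$, let $c_{\beta\beta'}$ be a value of $\Phi$ on it. For all other pairs, let $c_{\beta\beta'}=0$. These coefficients are polynomial in absolute value, because $|\log f_z|\le CJ$ and $V\times V'$ lies within distance $2$ of the range of $(v,v')$. Convolve $\sum c_{\beta\beta'}\mathbf 1_{\beta\times\beta'}$ with the uniform law on the sup-norm ball of radius $1/q$. The result is
$$\tilde\Phi(v,v')=\sum_{\beta,\beta'}c_{\beta\beta'}\,\Theta_\beta(v)\,\Theta_{\beta'}(v'),$$
where each $\Theta$ is a product of one-variable trapezoid functions with values in $[0,1]$. At every point within $1/q$ of the range of $(v,v')$, we have $|\tilde\Phi-\Phi|\le2\Lambda/q$.

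**Step 4: The encoders.** A ReLU network with $O(\log\frac1\delta)$ units multiplies two numbers in $[0,1]$ to accuracy $\delta$ (Yarotsky, 2017, Proposition 3). By iterating and clipping, a product of $n$ such numbers has a network of size polynomial in $n$ and $\log\frac1\delta$.

The first MLP keeps $x$, approximates the scaled hats that occur in $v$, and appends zero coordinates. The averaging head writes the integrals of these hats into the zero coordinates. With polynomial size, this gives a vector $\hat v$ within $1/q$ of $v(\mu,x)$. The second MLP computes the trapezoids exactly and approximates every $\Theta_\beta(\hat v)$ to accuracy $2^{-CJ}/(M_XM_Y)$. The key encoder does the same for $v'$.

If $s\le t$, the encoders output the computed values of
$$Q=(\Theta_\beta(\hat v))_\beta,\qquad K=\Big(\sum_{\beta'}c_{\beta\beta'}\Theta_{\beta'}(\hat v')\Big)_\beta,$$
so that $r=M_X$. If $s>t$, we place the sum on the query side, so that $r=M_Y$. The size is at most $(2^JM_XM_Y)^C$. For a large enough constant in the accuracy, $\langle Q,K\rangle$ is within $3\Lambda/q+\xi/2\le\xi$ of $\log f_z$ for every $z$. Now (9) completes the proof. ∎

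## Appendix C: Upper Bound for One Text

Let $S=S_\alpha(z)$ and $S'=S_{\alpha'}(z)$. Insert (3) into the sum of their two relative entropies. The potentials cancel, because the prescribed marginals agree. With Pinsker's inequality this gives
$$\int(\alpha-\alpha')\,d(S-S')=\operatorname{KL}(S\|S')+\operatorname{KL}(S'\|S)\ge\|S-S'\|^2.\tag{10}$$
In particular, $\|S-S'\|\le\|\alpha-\alpha'\|_\infty$.

The next proof adapts regularized maximum-entropy fitting (see Dudík et al., 2007).

**Proposition C.1 (Moment Matching).** *Let $F$ be any contextual system, $k\ge0$ and $1\le p<\infty$. For $\theta\in\mathbb R^{I_k\times I_k'}$, put*
$$\alpha_\theta(x,y)=\sum_{a,b}\theta_{ab}\,\chi_{k,a}(x)\,\chi_{k,b}(y).$$
*There is a continuous map $z\mapsto\theta(z)$ such that $W_p(S_{\alpha_{\theta(z)}}(z),F(z))\le C2^{-k}$ for all $z$. The constant depends only on $d$ and $d'$.*

*Proof.* Put $G(\theta,z)=R_kS_{\alpha_\theta}(z)$, and note that $\int\alpha_\theta\,d\pi=\langle\theta,R_k\pi\rangle$. By (10) and Section 4.3, $G$ is jointly continuous and
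$$\langle\theta-\theta',G(\theta,z)-G(\theta',z)\rangle\ge0 .$$
For $\lambda>0$, consider the equation
$$\theta=\lambda\,\big(R_kF(z)-G(\theta,z)\big).$$
Its right side has norm at most $2\lambda$, so Brouwer's theorem gives a solution. The preceding inequality shows that the solution $\theta(z)$ is unique. The map $z\mapsto\theta(z)$ is bounded and has closed graph, so it is continuous.

Fix $\zeta>0$. Apply Lemma A.3 with $j$ large and $h$ small, both independent of $z$. By (5), the measure $\pi^\circ=\sum P_{il}\,\mu_i\otimes\nu_l\in\mathcal C(z)$ then satisfies $\|R_k(\pi^\circ-F(z))\|\le\zeta$. Convexity of relative entropy and Jensen's inequality give
$$\operatorname{KL}(\pi^\circ\|\mu\otimes\nu)\le\sum_{i,l}P_{il}\log\frac1{m_in_l}\le\log|I_j|+\log(B|I_j'|)=:H,$$
and $H$ does not depend on $z$.

Put $e=R_kF(z)-G(\theta(z),z)=\theta(z)/\lambda$. Comparing $\pi^\circ$ with the maximizer of (2) gives $\langle\theta(z),R_k\pi^\circ-G(\theta(z),z)\rangle\le H$. Hence
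$$\|e\|_2^2-\zeta\|e\|_2\le H/\lambda .$$
Choosing $\zeta$ small and then $\lambda$ large makes $\|e\|_1\le2^{-kp}$ for all $z$. The first inequality of (5) finishes the proof. ∎

*Proof of the upper bound in Theorem 5.2.* On pairs $(\mu,\mu)$, the affinity of Proposition C.1 is the inner product of
$$Q(\mu,x)=\Big(\sum_a\theta_{ab}(\mu,\mu)\,\chi_{k,a}(x)\Big)_b,\qquad K(\mu,y)=(\chi_{k,b}(y))_b .$$
These maps are continuous, and their dimension is $|I_k|\le C2^{ks}$.

By Stone–Weierstrass, polynomials in $x$ and in finitely many integrals $\mu(f)$, $f\in C(X)$, are dense in $C(\mathcal P(X)\times X)$. Approximating the functions $f$ and the polynomial by MLPs shows that simple encoders are dense too. By (10), we may replace $Q,K$ by simple encoders at an arbitrarily small cost.

Take the largest $k$ with $C2^{ks}\le r$. If there is none, then $r$ is bounded and the zero affinity suffices. ∎

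## Appendix D: Lower Bounds

The systems below are coupling systems, so they are admissible in both cases. Suppose that $\mu$ has atoms $x_\pm$ and $\nu$ has atoms $y_\pm$. By (3), the measure $\pi=\mathcal T(\mu,\nu)$ satisfies
$$\log\frac{\pi(x_+,y_+)\,\pi(x_-,y_-)}{\pi(x_+,y_-)\,\pi(x_-,y_+)}=\big\langle Q(\mu,x_+)-Q(\mu,x_-),\ K(\nu,y_+)-K(\nu,y_-)\big\rangle.\tag{11}$$

We use three published results.

- **(F)** A real matrix whose entries have the signs of an $n\times n$ Hadamard matrix has rank at least $\sqrt n$ (Forster, 2002).
- **(W)** For $m\ge n$, any $m$ real polynomials of degree at most $k$ in $n$ variables take at most $(8ekm/n)^n$ sign patterns in $\{-,0,+\}^m$ (Warren, 1968; in this form, Alon, 1995).
- **(V)** Consider a family of binary classifiers with $N$ real parameters, evaluated by at most $T$ arithmetic operations, comparisons and exponentials. Its VC dimension is at most $T^2N(N+19\log_2(9N))$ (Anthony and Bartlett, 1999, Theorem 8.14).

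### D.1 Two Texts

**Step 1: Many separated texts.** Fix three points of $X$ and three of $Y$, with distances at least $2c_0>0$ within each triple. Let $h\le c_0$ be small. By (4), a maximal $h$-separated subset of $X$ has $\asymp h^{-s}$ points. The open balls of radius $c_0$ around the three fixed points are disjoint. So two of them, with centers $x_+$ and $x_-$, together contain at most two thirds of the separated set. Form $n\asymp h^{-s}$ disjoint pairs from the remaining points.

By the Gilbert–Varshamov bound, there are at least $e^{n/8}$ binary words of length $n$ at mutual Hamming distance at least $n/4$. Each word $a$ selects one point from every pair. Add $n$ copies of $x_+$ and $n$ copies of $x_-$, and let $\mu_a$ be the resulting text. For $a\ne a'$ we have $W_1(\mu_a,\mu_{a'})\ge h/12$.

Construct $y_\pm$ and at least $\exp(ch^{-t})$ texts $\nu_b$ in the same way. Put $z_{ab}=(\mu_a,\nu_b)$.

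**Step 2: A system for every sign matrix.** Let
$$\chi(x)=(1-|x-x_+|/c_0)_+-(1-|x-x_-|/c_0)_+,$$
and define $\chi'$ on $Y$ likewise. For signs $\sigma_{ab}\in\{\pm1\}$ and a small constant $\kappa>0$, put
$$g(z)=\kappa\sum_{a,b}\sigma_{ab}\big(\omega(h/24)-\omega(\rho(z,z_{ab}))\big)_+,$$
$$F(z)=\Big(1+g(z)\,\big(\chi(x)-\mu(\chi)\big)\big(\chi'(y)-\nu(\chi')\big)\Big)\cdot\mu\otimes\nu .$$
At most one term of $g$ is nonzero at any point. Since $\omega$ is subadditive, $|g|\le\kappa\omega(1)$ and $|g(z)-g(z')|\le2\kappa\omega(\rho(z,z'))$. For small $\kappa$ the density is positive, so $F(z)$ is a coupling.

Let $\varphi$ be a $1$-Lipschitz function on $X\times Y$ that vanishes at some point. The map
$$z\mapsto\int\varphi\,(\chi-\mu(\chi))(\chi'-\nu(\chi'))\,d(\mu\otimes\nu)$$
is bounded by $C$ and is $C$-Lipschitz for $\rho$. Kantorovich–Rubinstein duality gives
$$W_1(F(z),F(z'))\le\rho+C\kappa(\rho+\omega(\rho)).$$
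Thus $F\in\mathcal F_\omega$ for a choice of $\kappa$ independent of $h$ and $\sigma$.

**Step 3: Accurate blocks recover the signs.** For $e,e'\in\{\pm1\}$, the measure $F(z_{ab})$ gives the point $(x_e,y_{e'})$ the mass
$$\tfrac19\big(1+ee'\sigma_{ab}\,\kappa\,\omega(h/24)\big).$$
Each of these four points is at distance at least $c_0$ from the rest of the support of $\mu_a\otimes\nu_b$. An error $\delta$ in one of the four masses therefore costs at least $c_0^p\delta$ in $W_p^p$. Suppose that
$$E_p(r,N)^p<c_0^p\,\kappa\,\omega(h/24)/9.\tag{12}$$
Then for every $\sigma$, some block of dimension at most $r$ and size at most $N$ puts all four masses on the correct side of $1/9$, at every $z_{ab}$. For this block, (11) has sign $\sigma_{ab}$ at $z_{ab}$.

**Step 4: The dimension.** As a matrix indexed by $(a,b)$, the right side of (11) has rank at most $r$. Choose $\sigma$ to contain a Sylvester–Hadamard matrix of order at least $\frac12\exp(ch^{-s_-})$. By (F), $\log r\ge ch^{-s_-}$ for small $h$.

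**Step 5: The size.** We use the VC method of Yarotsky (2017), which He et al. (2026) apply to Transformers of fixed input length. There are at most $N^{CN}$ architectures of size at most $N$. For each of them, the sign of the right side of (11) on our texts is computed with $(N/h)^C$ operations of the kinds listed in (V).

Let $M\ge\exp(ch^{-s_+})$ be the number of pairs $(a,b)$. By (V) and Sauer's lemma,
$$2^M\le N^{CN}(M+1)^{(N/h)^C}.$$
Hence $\log N\ge ch^{-s_+}$ for small $h$.

**Step 6: Conclusion.** Take $h=c_1\max\{(\log r)^{-1/s_-},(\log N)^{-1/s_+}\}$ with $c_1$ small. The conclusion of Step 4 or of Step 5 then fails, so (12) is false. Concavity of $\omega$ gives the lower bound of Theorem 5.1 for every $p\ge1$. ∎

### D.2 One Text

Since $W_p\ge W_1$, it suffices to treat $p=1$.

**Step 1: Close pairs of tokens.** Let $h$ be small and let $\mathcal S$ be a maximal $h$-separated subset of $X$. By (4), for a large constant $C_1$, at most $|\mathcal S|/2$ balls of radius $C_1h$ cover $X$. Assign each point of $\mathcal S$ to one ball and pair the points within each ball. This gives $n\asymp h^{-s}$ disjoint pairs $x_i^\pm\in\mathcal S$ with $|x_i^+-x_i^-|\le2C_1h$. Put
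$$\varphi_i^\pm(x)=(1-2|x-x_i^\pm|/h)_+,\qquad m_i^\pm=\mu(\varphi_i^\pm),\qquad D_i\mu=\frac{m_i^-\varphi_i^+-m_i^+\varphi_i^-}{m_i^++m_i^-}\,\mu,$$
with $D_i\mu=0$ if the denominator vanishes. The functions $\varphi_i^\pm$ are positive on disjoint sets. Each $D_i\mu$ has total mass zero, and $\sum_i|D_i\mu|\le\mu$. So for signs $\sigma_{il}$ and $0<\kappa\le1$,
$$F(\mu,\nu)=\mu\otimes\nu+\kappa\sum_{i,l\le n}\sigma_{il}\,D_i\mu\otimes D_l\nu$$
is a coupling of $\mu$ and $\nu$.

**Step 2: Regularity.** We claim that, for any $1$-Lipschitz functions $g_1,\dots,g_n$, the map $\mu\mapsto\sum_i(D_i\mu)(g_i)$ is $C$-Lipschitz in $W_1$.

We may assume $g_i(x_i^+)=0$, so that $|g_i|\le Ch$ where $\varphi_i^\pm>0$. Put $G_i^\pm=\mu(\varphi_i^\pm g_i)$. Then
$$(D_i\mu)(g_i)=\frac{m_i^-G_i^+-m_i^+G_i^-}{m_i^++m_i^-},\qquad|G_i^\pm|\le Ch\,m_i^\pm .$$
The partial derivatives of this expression are bounded by $1$ in $G_i^\pm$ and by $Ch$ in $m_i^\pm$.

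Along the segment from $\mu$ to $\mu'$, each term is continuous, and it is either identically zero or differentiable in the interior. The derivative of the sum is $\int\zeta\,d(\mu'-\mu)$, where
$$\zeta=\sum_{i,\pm}\varphi_i^\pm\,(A_i^\pm g_i+B_i^\pm),\qquad|A_i^\pm|\le1,\quad|B_i^\pm|\le Ch .$$
The summands are $C$-Lipschitz and are nonzero on disjoint sets. Hence $\zeta$ is $2C$-Lipschitz, which proves the claim.

If $\varphi$ is $1$-Lipschitz on $X\times X$, then $g_i(x)=\sum_l\sigma_{il}(D_l\nu)(\varphi(x,\cdot))$ is $1$-Lipschitz, because $\sum_l|D_l\nu|\le\nu$. Applying the claim in each variable gives
$$W_1(F(z),F(z'))\le(1+C\kappa)\,\rho(z,z').$$
So $F\in\mathcal F_\omega$ for a choice of $\kappa$ independent of $h$ and $\sigma$.

**Step 3: Counting.** We use the counting method of Alon et al. (1985). Let $\mu_0$ be uniform on the $2n$ points $x_i^\pm$. Then $F(\mu_0,\mu_0)$ gives $(x_i^e,x_l^{e'})$ the mass
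$$\frac1{4n^2}+\frac{\kappa\,ee'\sigma_{il}}{16n^2}.$$
Suppose that $E_1^{\rm self}(r)<\kappa h/320$. The support is $h$-separated, so for every $\sigma$ some block of dimension at most $r$ has total variation error below $\kappa/160$ at $(\mu_0,\mu_0)$.

If (11), applied to $x_i^\pm$ and $x_l^\pm$, does not have sign $\sigma_{il}$, then one of these four masses is wrong by at least $\kappa/(16n^2)$. This can happen for at most $n^2/10$ pairs $(i,l)$. Thus every sign matrix agrees in sign with a matrix of rank at most $r$ on at least nine tenths of its entries.

If $2r\le n$, then (W) shows that matrices of rank at most $r$ have at most $(8en/r)^{2nr}$ sign patterns. Each pattern agrees in this sense with at most $2^{n^2/2}$ sign matrices, since the binary entropy of $1/10$ is less than $1/2$. Therefore
$$(8en/r)^{2r/n}\ge\sqrt2,$$
which forces $r\ge cn$. If $2r>n$, the same conclusion holds trivially. Hence $r\ge ch^{-s}$.

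For $h=c_1r^{-1/s}$ with $c_1$ small, this is a contradiction. We conclude that $E_p^{\rm self}(r)\ge c\,r^{-1/s}$, which completes the proof of Theorem 5.2. ∎
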